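# On the Rank Reached by Noisy Gradient Descent in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise has been proposed to help linear networks by raising the rank of the product of their weight matrices. We ask how high each kind of noise raises this rank from a given initialization, and answer for all depths and widths. Under stochastic gradient descent with fresh samples, input noise or output noise, the rank almost surely becomes the narrowest width of the *core*: the smallest subnetwork that contains the input and output spaces and is closed under the initial weights and their transposes. This follows from a classification of the weights that gradient steps can reach. Unless the network cannot move or its core has a layer of width one, the iterates acquire a density on the weight space of the core after finitely many steps, even with batch size one. Gaussian dropout obeys a different exact formula, and isotropic gradient noise a third.

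## 1. Introduction

The critical points of a deep linear network are sorted by rank. Building on Kawaguchi (2016), Yun et al. (2018) showed under mild assumptions that a critical point is a global minimum exactly when the product of the weight matrices has full rank. Sankar et al. (2018) therefore studied this rank along noisy trajectories. They argued that sampling noise, input and output noise, and dropout all raise it in the way that isotropic gradient noise does. Isotropic noise gives full rank in one step, but the other kinds reach the weights only through the network itself. The rank at which they stop was left undetermined.

Several obstructions are known. Balanced gradient flow preserves rank (Bah et al., 2019). Identity and orthogonal initializations confine learning to small subspaces (Zhao et al., 2022; Yaras et al., 2023), and symmetries give invariant sets for stochastic gradient descent, or SGD (Chen et al., 2023). These results do not say whether further obstructions exist. For gradient flow, Marcotte et al. (2023) use Lie algebras to count conservation laws, and Zhao et al. (2025) use them to classify the invariant manifolds of generic two-layer networks with non-polynomial activations. The recent paper *Lost in Discretization* (arXiv:2612.47272) studies which conservation laws survive finite steps. We know that paper only in part, and claim no novelty about conservation laws or generic initializations. Rank-deficient initializations form a null set, so the rank question needs a theorem valid at each individual starting point. We prove one at every depth.

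Sec 2 fixes notation and states the contributions. Sec 3 classifies what gradient steps can reach. Sec 4 treats SGD, and Sec 5 treats input noise, output noise and dropout. Secs 6 and 7 give consequences and an example, and Sec 8 concludes. Deferred proofs are in the Appendix.

## 2. Preliminaries and Contributions

**Preliminaries:** A network with $H\ge2$ layers is a tuple $W$ of maps $W_i:V_{i-1}\to V_i$, where $V_i=\mathbb R^{d_i}$. Level $i$ is *hidden* if $0<i<H$. Put
$$A_i=W_i\cdots W_1,\qquad B_i=W_H\cdots W_{i+1},\qquad \mathfrak R=A_H,$$
with $A_0=I$ and $B_H=I$. A gradient step on the loss $\frac12\|\mathfrak RX-Y\|_F^2$ with learning rate $\eta$ is
$$W\mapsto W+\xi_G(W),\qquad \xi_G=(B_i^TGA_{i-1}^T)_{i=1}^H,\tag{1}$$
with $G=\eta(Y-\mathfrak RX)X^T$. Learning rates are arbitrary fixed positive numbers and may depend on time. For $G=yx^T$ we speak of a *rank-one step* and write
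$$\xi_{x,y}=(b_ia_{i-1}^T)_i,\qquad a_i=A_ix,\qquad b_i=B_i^Ty.$$
Note that $\langle a_i,b_i\rangle=y^T\mathfrak Rx$ for all $i$.

The initialization $W^0$ is *frozen* if $\xi_G(W^0)=0$ for all $G$. In that case $\mathfrak R^0=0$ and no step (1) moves it. **We assume throughout that $W^0$ is not frozen.**

The *core* $K(W)$ is the smallest family of subspaces $K_i\subseteq V_i$ with
$$K_0=V_0,\qquad K_H=V_H,\qquad W_iK_{i-1}\subseteq K_i,\qquad W_i^TK_i\subseteq K_{i-1}.$$
Like a Krylov space, it is computed by applying the weights and their transposes until nothing new appears. For $K=K(W^0)$, put
$$\kappa=\min_i\dim K_i,\qquad T=\sum_i\dim K_i\,\dim K_{i-1},\qquad \mathcal S=W^0+\bigoplus_iK_i\otimes K_{i-1}.$$
Here $K_i\otimes K_{i-1}$ is the span of the matrices $uv^T$ with $u\in K_i$ and $v\in K_{i-1}$. Thus $\dim\mathcal S=T$.

Finally, join two neurons when the entry of $W^0$ between them is nonzero. Let $\mathcal C_i$ be the set of neurons of level $i$ connected in this undirected graph to an input or output neuron, and let $\nu=\min_i|\mathcal C_i|$.

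**Key Contributions:** (i) We show that for $\kappa\ge2$, the weights reachable by gradient steps satisfy no polynomial constraint beyond lying in $\mathcal S$. (ii) We deduce that the iterates under SGD, input noise or output noise have a density on $\mathcal S$ from step $T$ on. (iii) We find the final rank for each kind of noise:

| Noise | Almost sure rank of $\mathfrak R^t$ for large $t$ |
|---|---|
| SGD, input noise, output noise | $\kappa$ |
| Gaussian dropout | $\nu$ |
| Isotropic gradient noise | $\min_i d_i$ |

The last row is immediate, since the weights have a density after one step. We always have $\kappa\le\nu\le\min_i d_i$, and both inequalities can be strict.

## 3. Steps of Batch Gradient Descent

Let $\mathcal Z_t$ be the Zariski closure of the points reachable from $W^0$ in $t$ rank-one steps. It is the common zero set of all polynomials that vanish at those points.

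**Lemma 1.** *Every step (1) preserves $\mathcal S$, and the maximal rank of $\mathfrak R$ on $\mathcal S$ is $\kappa$. The sets $\mathcal Z_t$ are irreducible and increasing, and $\mathcal Z:=\mathcal Z_T$ is preserved by all rank-one steps. Moreover, $\mathfrak R$ is not identically zero on $\mathcal Z_1$.*

**Theorem 1.** *If $\kappa\ge2$, then $\mathcal Z=\mathcal S$.*

The hypothesis is needed. A scalar two-layer network with $W_1^0=W_2^0\ne0$ keeps its two weights equal, although $\mathcal S=\mathbb R^2$.

**Proof Sketch:** One very large step lands, after rescaling, near a network $M$ whose layers have rank one. We arrange that $M$ lives on one plane per level, and show that the weights on these planes can be moved freely. The lowest-order terms of the dynamics at $M$ then spread this freedom to the whole core. Lie brackets for discrete-time systems and lowest-order approximations are classical tools (Jakubczyk & Sontag, 1990; Hermes, 1991).

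On $\mathcal S$ the dynamics is that of the network restricted to its core. For the rest of this section we may therefore assume that $K(W^0)=V$ and that all $d_i\ge2$.

Let $\mathfrak l$ be the Lie algebra generated by the vector fields $\xi=\xi_{x,y}$ and $\xi'=\mathrm d\xi[\xi]$. Write $\mathfrak l(W)$ for the space of their values at $W$. The field $\xi'$ is the finite-step correction studied by Barrett & Dherin (2021).

**Lemma 2.** *If $\mathfrak l(W)$ is the whole weight space at one point $W\in\mathcal Z$, then $\mathcal Z$ is the whole weight space.*

**Lemma 3.** *There are $W^*\in\mathcal Z$ and $x,y$ such that $K(W^*)=V$, $y^T\mathfrak Rx=1$, and $a_i,b_i$ are linearly independent for every $0\le i\le H$.*

Fix these objects, and put
$$M=\xi_{x,y}(W^*)=(b_ia_{i-1}^T)_i,\qquad E_i=\operatorname{span}(a_i,b_i).$$

For a width-two network $U$ on the planes $E_i$, the $2\times4$ matrix $N_i=[U_i,U_{i+1}^T]$ lists the weights of the neurons at hidden level $i$. Under a field $\xi_{x,y}$, with $a,b$ computed for $U$, it evolves by
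$$\dot N_i=N_i\Gamma_i,\qquad \Gamma_i=\begin{pmatrix}0&a_{i-1}b_{i+1}^T\\ b_{i+1}a_{i-1}^T&0\end{pmatrix}.$$
Add two *test neurons* per hidden level: a $2\times4$ matrix $Z_i$ that obeys $\dot Z_i=Z_i\Gamma_i$ and does not affect $U$. Let $\tilde{\mathfrak l}$ be generated by these extended fields $\tilde\xi$ and by the fields $\mathrm d\tilde\xi[\tilde\xi]$.

**Lemma 4.** *At $U=M$, the space $\tilde{\mathfrak l}(M,Z)$ is the whole extended space whenever all the matrices $\tilde N_i=\binom{N_i}{Z_i}$ are invertible.*

Now expand each polynomial-coefficient combination of fields in $\mathfrak l$ at $M+\tau$, and keep its lowest-order homogeneous part in $\tau$. Let $\mathfrak g$ be the span of these parts. It is closed under brackets and under multiplication by polynomials.

**Lemma 5.** *At $\tau=W^*$, the space $\mathfrak g(\tau)$ is the whole weight space.*

*Proof of Theorem 1.* Choose combinations whose lowest-order parts form a basis at $\tau=W^*$. For small $\varepsilon\ne0$, the combinations themselves form a basis at $M+\varepsilon W^*$. Since $\mathfrak l$ is spanned by homogeneous fields, it also has full rank at $W^*+\varepsilon^{-1}M$. This point is one rank-one step from $W^*$, so it lies in $\mathcal Z$, and Lemma 2 applies. ∎

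## 4. Noise via Stochastic Gradient Descent

Let each step use a mini-batch of any fixed size, possibly one. Assume that the input–label pairs used in the first $t$ steps have a joint Lebesgue density, for every $t$. In particular, samples are not reused.

**Theorem 2.** *Almost surely $\operatorname{rank}\mathfrak R^t=\rho_t$, where $\rho_t$ is a deterministic non-decreasing sequence and $\rho_t=\kappa$ for all $t\ge T$. If $\kappa\ge2$, then for $t\ge T$ the law of $W^t$ is absolutely continuous with respect to Lebesgue measure on $\mathcal S$.*

*Proof.* The iterate $W^t$ is a polynomial function $\Phi_t$ of the samples. Consider $\Phi_t$ at all real arguments, regardless of the support of the data. The sample $(x,\mathfrak Rx+y/\eta)$, with zero inputs in the rest of the batch, produces the step $\xi_{x,y}$. Hence the Zariski closure of the image of $\Phi_t$ lies between $\mathcal Z_t$ and $\mathcal S$.

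Each minor of $\mathfrak R\circ\Phi_t$ is either identically zero or almost surely nonzero. So the rank almost surely equals its maximum $\rho_t$ over the image. The zero step is available, so $\rho_t$ is non-decreasing. Lemma 1 settles the case $\kappa=1$.

If $\kappa\ge2$ and $t\ge T$, the image is Zariski dense in $\mathcal S$ by Theorem 1, so $\rho_t=\kappa$. The $T$ coordinates of $\Phi_t$ are then algebraically independent. By the Jacobian criterion, $\Phi_t$ is a submersion onto $\mathcal S$ outside a null set, and so it maps densities to densities. ∎

This gives a precise form of the equivalence proposed by Sankar et al. (2018). For $\kappa\ge2$ and $t\ge T$, any event about $W^t$ that has probability zero under isotropic noise *on the core* also has probability zero under SGD.

## 5. Noise in Architecture

### 5.1 Effect of Noise in Input/Output

Fix data $(X,Y)$. At each step, replace $Y$ by $Y+\epsilon$ or $X$ by $X+\epsilon$, where the noise matrices have a joint density. The noise may be arbitrarily small.

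**Corollary 1.** *Theorem 2 holds for output noise if $\operatorname{rank}X=d_0$, and for input noise if $\operatorname{rank}Y=d_H$.*

*Proof.* Output noise can produce every $G$ in (1). For input noise, the map $\tilde X\mapsto\eta(Y-\mathfrak R\tilde X)\tilde X^T$ vanishes at $0$ and has surjective derivative there. It therefore produces every small $G$, uniformly for bounded $W$. The endpoints of sequences of small rank-one steps are Zariski dense in $\mathcal Z_t$, so the previous proof applies. ∎

### 5.2 Effect of Dropout

With dropout, the prediction for a sample $x$ is $W_HD_{H-1}\cdots W_2D_1W_1D_0x$. The diagonal masks $D_i$ are drawn afresh for each sample and step, and their diagonal entries have a joint density, as in Gaussian dropout.

**Theorem 3.** *Suppose that $X$ has no zero entry and $\operatorname{rank}Y=d_H$. Then $\operatorname{rank}\mathfrak R^t$ almost surely follows a deterministic non-decreasing sequence, which equals $\nu$ for $t\ge\sum_i|\mathcal C_i||\mathcal C_{i-1}|$.*

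## 6. Extensions

**Global Optimality:** Let $\operatorname{rank}X=d_0$. Under the noise of Theorem 2 or Corollary 1, the product attains the rank $\min(d_0,d_H)$ required by Yun et al. (2018) if and only if $\kappa=\min(d_0,d_H)$. Let $\sigma_k$ be the singular values of $YX^T(XX^T)^{-1}X$. By the Eckart–Young theorem, the loss on $(X,Y)$ always exceeds the least-squares minimum by at least $\frac12\sum_{k>\kappa}\sigma_k^2$, however large the noise. We make no claim that the iterates converge.

**Random Low-Rank Layers:** For random layers, the final rank has a closed form.

**Corollary 2.** *Let $W_i^0=O_iS_iO_i'$, with independent Haar orthogonal factors and fixed $S_i$ of rank $r_i\ge1$ having distinct nonzero singular values. Then almost surely*
$$\kappa=\min\{d_0,\dots,d_H,\ r_1+r_2,\dots,r_{H-1}+r_H\}.$$

In a wide network whose layers start at rank $r$, SGD thus ends at rank exactly $2r$, at every depth.

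## 7. Example

Take $H=3$, all widths $n$, and $W_1^0=W_3^0=\mathbf 1\mathbf 1^T$. Let $W_2^0$ be a positive diagonal matrix with $r$ distinct entries. Then $\mathfrak R^0$ has rank one, and
$$K_1=K_2=\operatorname{span}\{(W_2^0)^k\mathbf 1:k\ge0\}$$
has dimension $r$. So SGD, input noise and output noise stop at rank $r$, which can be any number from $1$ to $n$. Dropout reaches rank $n$.

The approach to rank $r$ is gradual. Let $\mathcal U_t=\operatorname{span}\{(W_2^0)^k\mathbf 1:k\le t\}$. By induction on (1), the images of $W_1^t$ and $(W_3^t)^T$ lie in $\mathcal U_t$, and $W_2^t-W_2^0\in\mathcal U_t\otimes\mathcal U_t$. Hence $\rho_t\le t+1$, even with full batches.

If instead $W_1^0=W_3^0=e_1e_1^T$, then $\nu=1$, and only isotropic noise raises the rank.

## 8. Conclusions

The rank reached under noise is a computable function of the initialization, and this function depends on where the noise enters. For noise in the data and $\kappa\ge2$, a decoupled subnetwork is the only algebraic obstruction. For noiseless descent, and for SGD that reuses samples, we have proved only the upper bound $\kappa$. Also open are the reachable set when $\kappa=1$, the sharp number of steps, and the size of the newly created singular values.

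## A. Appendix

We use two standard facts (Jurdjevic, 1997, Ch. 2).

- **Hermann–Nagano.** The orbits of a Lie algebra $\mathfrak a$ of analytic vector fields are immersed manifolds with tangent spaces $\mathfrak a(\cdot)$. Consequently, the flow of any time-dependent combination of its elements carries $\mathfrak a(P)$ onto $\mathfrak a(P')$, where $P'$ is the image of $P$.
- **Chow.** If some vector fields and their iterated brackets span every tangent space of a connected manifold, their flows join any two points.

### Proof of Lemma 1

For $W\in\mathcal S$, the family $K$ is closed under $W_i$ and $W_i^T$. So the images of $A_i$ and $B_i^T$ lie in $K_i$, and $\xi_G$ is the field of the restricted network. The restricted layers range over all matrices of their sizes, so the maximal rank is $\kappa$.

Each $\mathcal Z_t$ is the closure of a polynomial image of a Euclidean space, and is therefore irreducible. The zero step gives $\mathcal Z_t\subseteq\mathcal Z_{t+1}$. If equality holds, $\mathcal Z_t$ is invariant and the sequence is constant from then on. A strict inclusion raises the dimension, and this can happen at most $T$ times.

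Finally, choose $x,y$ with $\xi_{x,y}(W^0)\ne0$. This field is the gradient of $y^T\mathfrak Rx$, so that function is nonconstant on the line $W^0+s\,\xi_{x,y}(W^0)$. ∎

### Proof of Lemma 2

Let $\mathcal I$ be the ideal of polynomials vanishing on $\mathcal Z$. For $f\in\mathcal I$, every coefficient in $s$ of $f(W+s\xi(W))$ lies in $\mathcal I$. Hence $\xi f$ and $\mathrm d^2f[\xi,\xi]$ lie in $\mathcal I$, and so does
$$\xi'f=\xi(\xi f)-\mathrm d^2f[\xi,\xi].$$
Thus $\mathfrak l$ preserves $\mathcal I$. If $\mathcal I\neq0$, take a nonzero element with the least order of vanishing at $W$. This order is positive, and some field in $\mathfrak l$ lowers it, a contradiction. ∎

### Proof of Lemma 3

The conditions $K(W)=V$ and $\mathfrak R\ne0$ define nonempty Zariski open subsets of the irreducible set $\mathcal Z$. If $\mathfrak R$ has rank at least two somewhere on $\mathcal Z$, then generic $W,x,y$ work after rescaling $y$.

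Suppose instead that $\operatorname{rank}\mathfrak R\le1$ on $\mathcal Z$. Replace $W^0$ by a point of $\mathcal Z$ with $K=V$ and $\mathfrak R\ne0$, which can only shrink $\mathcal Z$. Let $j\ge1$ be the first index with $\operatorname{rank}A_j\le1$ throughout $\mathcal Z$. We derive a contradiction.

*Step 1: two large steps.* Take generic $W\in\mathcal Z$ and $x,y$, scaled so that $y^T\mathfrak Rx=1$. Then $E_i=\operatorname{span}(a_i,b_i)$ is a plane for $i<j$. For $W'=W+s\,\xi_{x,y}$, as $s\to\infty$,
$$A_i'b_0=s^i\big(b_i+O(1/s)\big),\qquad B_i'^Ta_H=s^{H-i}\big(a_i+O(1/s)\big).\tag{2}$$
The error terms are polynomials in $1/s$. A second step, with the pair $(b_0,\ cs^{2-H}a_H)$ and $c\ne0$, gives the point $W''\in\mathcal Z$ with
$$W_i''=W_i+s\,b_ia_{i-1}^T+cs\big(a_i+O(1/s)\big)\big(b_{i-1}+O(1/s)\big)^T.$$
For $i\le j$, the limit of $W_i''/s$ maps $E_{i-1}$ onto $E_i$. So $A''_{j-1}E_0$ is a plane converging to $E_{j-1}$, and $W_j''$ has rank at most one on this plane. It follows that $E_j$ is a line, so $a_j=\gamma b_j$ with $\gamma\ne0$.

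Let $P$ be the orthogonal projection onto $b_j^\perp$. As $s\to\infty$,
$$s^{-1}b_j^TW_j''\to|b_j|^2(a_{j-1}+c\gamma b_{j-1})^T,\qquad PW_j''\to PW_j+c\,u\,b_{j-1}^T,$$
for a vector $u$ independent of $c$. Letting $c\to0$, we find that $v\mapsto(\langle a_{j-1},v\rangle,\,PW_jv)$ has rank at most one on $E_{j-1}$. This map sends $a_{j-1}$ to $(|a_{j-1}|^2,0)\ne0$. Hence $PW_jb_{j-1}=0$.

We have shown that $a_j\wedge b_j=0$ and $b_j\wedge W_jW_j^Tb_j=0$. These identities are polynomial, so they hold for all $W\in\mathcal Z$ and all $x,y$. Wherever $\mathfrak R\ne0$, therefore,
$$\ell(W):=\operatorname{im}A_j=\operatorname{im}B_j^T$$
is an eigenline of $W_jW_j^T$.

*Step 2: this line does not move.* Let $y^T\mathfrak Rx\ne0$. The step $s\,\xi_{x,y}$ adds $(2\gamma s+s^2|a_{j-1}|^2)\,b_jb_j^T$ to $W_jW_j^T$. For small $s\ne0$, the line $\ell(W)$ is thus an eigenline of the new matrix with a simple eigenvalue, and every other eigenline is orthogonal to it. By continuity, $\ell(W')=\ell(W)$.

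By polynomiality, $\operatorname{im}A_j'\subseteq\ell(W)$ after every rank-one step from $W$. Sequences of small steps from $W^0$ keep $\mathfrak R\ne0$, and their endpoints are Zariski dense in $\mathcal Z$. So $\operatorname{im}A_j\subseteq\ell(W^0)$ throughout $\mathcal Z$.

*Step 3: the images span the core.* Let $\mathcal A_i$ and $\mathcal B_i$ be the spans, over all $W\in\mathcal Z$, of the images of $A_i$ and $B_i^T$. The leading coefficients in (2) give $b_i\in\mathcal A_i$ and $a_i\in\mathcal B_i$, first generically and then always. So $\mathcal A_i=\mathcal B_i$, and in particular $\mathcal A_0=V_0$ and $\mathcal A_H=V_H$.

By (1), $W_i-W_i^0\in\mathcal A_i\otimes\mathcal A_{i-1}$ on $\mathcal Z$. Hence
$$W_i^0a_{i-1}=a_i-(W_i-W_i^0)a_{i-1}\in\mathcal A_i,$$
and likewise $(W_i^0)^Tb_i\in\mathcal A_{i-1}$. So $\mathcal A$ contains the core $V$. This contradicts $\dim\mathcal A_j=1<d_j$. ∎

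### Proof of Lemma 4

Every field in $\tilde{\mathfrak l}$ satisfies
$$\dot{\tilde N}_i=\tilde N_iL_i(U)\tag{3}$$
for some polynomial matrices $L_i$, because this form is preserved by $(\zeta,\zeta')\mapsto\mathrm d\zeta[\zeta']$. The substitutions $Z_i\mapsto C_iZ_i+C_i'N_i$ preserve all these fields. So if $\tilde{\mathfrak l}(U,Z)$ is the whole space for one $Z$ making all $\tilde N_i$ invertible, it is so for every such $Z$. Call $U$ *regular* in this case.

Regularity is an open condition. It is preserved by scaling, by orthogonal changes of basis in the planes, and, by Hermann–Nagano, by flows of time-dependent combinations of the $\xi_{x,y}$.

*Step 1: a balanced family.* Put $J=\operatorname{diag}(1,1,-1,-1)$ and $Q_i=\tilde N_iJ\tilde N_i^T$. Since $\Gamma_i$ is symmetric and anticommutes with $J$, every $\tilde\xi$ conserves $Q=(Q_i)$. This extends the usual balancedness law (Arora et al., 2018). Differentiating $\mathrm dQ_i[\tilde\xi]=0$ along $\tilde\xi$ gives
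$$\mathrm dQ_i\big[\mathrm d\tilde\xi[\tilde\xi]\big]=-2\,\tilde N_i\Gamma_iJ\Gamma_i\tilde N_i^T.\tag{4}$$

Let $\Omega=e_2e_1^T-e_1e_2^T$, $O_i=e^{\theta_i\Omega}$, and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2>0$. Consider the connected immersed manifold $\mathcal M$ given by
$$U_i=O_i\Lambda O_{i-1}^T,\qquad Z_i=\big[\,O_i(\omega_i\Omega\Lambda+\Lambda^{-1})O_{i-1}^T,\ \ O_i(\omega_i\Omega\Lambda-\Lambda^{-1})O_{i+1}^T\,\big].$$
Its parameters are $\lambda_1,\lambda_2,\theta_0,\dots,\theta_H,\omega_1,\dots,\omega_{H-1}$, so it has dimension $2H+2$. On it, $Q_i=\left(\begin{smallmatrix}0&2I\\2I&0\end{smallmatrix}\right)$ is constant, and $\tilde N_i$ is invertible.

For $(x,y)=(O_0e_k,O_He_l)$, the field $\tilde\xi$ reads, in the frames $O_i$,
$$\dot U_i=\lambda_k^{i-1}\lambda_l^{H-i}e_le_k^T,$$
$$\dot Z_i=\lambda_k^{i-1}\lambda_l^{H-i-1}\big[(\omega_i\Omega\Lambda-\Lambda^{-1})e_le_k^T,\ (\omega_i\Omega\Lambda+\Lambda^{-1})e_ke_l^T\big].$$
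For $k=l$, this is $\lambda_k^{H-1}\partial_{\lambda_k}$. For $(k,l)=(1,2)$, put $\mu=\lambda_1/\lambda_2$ and $g_i=(\mu^2-1)\mu^{i-1}$. The field is then $\lambda_2^H(\lambda_1^2-\lambda_2^2)^{-1}\Theta$, where
$$\Theta=\sum_{i=0}^H\mu^i\partial_{\theta_i}-\sum_{i=1}^{H-1}\frac{g_i}{\lambda_1\lambda_2}\partial_{\omega_i}.$$
This follows from the entrywise identities
$$\begin{aligned}
\mu^i\Omega\Lambda-\mu^{i-1}\Lambda\Omega&=g_i\Lambda e_2e_1^T,\\
\mu^i\Omega\Lambda^{-1}-\mu^{i-1}\Lambda^{-1}\Omega-\tfrac{g_i}{\lambda_1\lambda_2}\Omega\Lambda&=-g_i\Lambda^{-1}e_2e_1^T,\\
-\mu^i\Omega\Lambda^{-1}+\mu^{i+1}\Lambda^{-1}\Omega-\tfrac{g_i}{\lambda_1\lambda_2}\Omega\Lambda&=g_i\Lambda^{-1}e_1e_2^T.
\end{aligned}$$

The coefficients of $\Theta$ are linearly independent analytic functions of $(\lambda_1,\lambda_2)$. So $\partial_{\lambda_1}$, $\partial_{\lambda_2}$, $\Theta$ and their brackets span every tangent space of $\mathcal M$. By Chow, any two points of $\mathcal M$ are joined by flows of combinations of the $\tilde\xi$, and these flows conserve $Q$. By Hermann–Nagano, $\tilde{\mathfrak l}(P)$ contains $T_P\mathcal M$, and the space $\mathcal Q=\mathrm dQ(\tilde{\mathfrak l}(P))$ is the same for all $P\in\mathcal M$.

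*Step 2: finite steps move $Q$ in every direction.* Let a tuple of symmetric matrices $S_i=\left(\begin{smallmatrix}S_i^1&S_i^2\\(S_i^2)^T&S_i^3\end{smallmatrix}\right)$ be orthogonal to $\mathcal Q$. Apply (4) with $(k,l)=(1,2)$, and write $o_{ik}=O_ie_k$. For all parameter values,
$$\sum_i\mu^{2i}\big(\beta_i^TS_i\beta_i-\alpha_i^TS_i\alpha_i\big)=0,$$
where
$$\alpha_i=\begin{pmatrix}\lambda_1o_{i1}\\(\omega_i\lambda_1\Omega+\lambda_1^{-1})o_{i1}\end{pmatrix},\qquad \beta_i=\begin{pmatrix}\lambda_2o_{i2}\\(\omega_i\lambda_2\Omega-\lambda_2^{-1})o_{i2}\end{pmatrix}.$$

Set $\omega=0$ and separate the terms of degrees $2,0,-2$ in $(\lambda_1,\lambda_2)$. Degree $2$ gives
$$\sum_i\mu^{2i}\big(\lambda_2^2\operatorname{tr}S_i^1-(\lambda_1^2+\lambda_2^2)\,o_{i1}^TS_i^1o_{i1}\big)=0.$$
Varying $\theta_i$ alone shows that $S_i^1$ is scalar, and varying $\mu$ then gives $S_i^1=0$. Degree $-2$ gives $S_i^3=0$ in the same way, and degree $0$ gives $\operatorname{tr}S_i^2=0$.

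The coefficient of $\omega_i$ now yields
$$\lambda_2^2\,o_{i2}^TS_i^2\Omega\,o_{i2}=\lambda_1^2\,o_{i1}^TS_i^2\Omega\,o_{i1}.$$
So $S_i^2\Omega$ is antisymmetric. Thus $S_i^2$ is scalar, and hence zero.

It follows that $\dim\mathcal Q=10(H-1)$. Since $T_P\mathcal M\subseteq\ker\mathrm dQ$,
$$\dim\tilde{\mathfrak l}(P)\ge2H+2+10(H-1)=4H+8(H-1),$$
which is the full dimension. So the networks in $\mathcal M$ are regular.

*Step 3: transfer to $M$.* The flow of $\xi_{e_1,e_1}$ joins the network $U_i=\Lambda$ to the network $U_i=\lambda_2I$. Hence all tuples of orthogonal matrices are regular.

If all $U_i$ are invertible, the choice $G=\mathfrak R^{-T}$ gives $\dot U_i=U_i^{-T}$. This flow fixes the singular vectors and sends each squared singular value $\sigma^2$ to $\sigma^2+2t$. So $U_i(t)/\sqrt{2t}$ tends to an orthogonal matrix, and $U$ is regular.

Finally, at $M$ each $N_i$ has rank two, and the field $\xi_{b_0,a_H}$ has value $(a_ib_{i-1}^T)_i$. Along its flow,
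$$\det U_i(t)=t\det[b_i,a_i]\det[a_{i-1},b_{i-1}]+O(t^2),$$
which is nonzero for small $t>0$. So $M$ is regular. ∎

### Proof of Lemma 5

Let $F_i=E_i^\perp$, with orthogonal projection $\Pi_i$. Choose unit vectors $\bar a_i,\bar b_i\in E_i$ orthogonal to $a_i,b_i$ respectively. We use the following coordinates on $\tau$:

- the $E_i\otimes E_{i-1}$ blocks $m_i$ and the $F_i\otimes F_{i-1}$ blocks $w_i$;
- the *boundary blocks* $E_1\otimes F_0$ and $F_H\otimes E_{H-1}$;
- for each hidden $i$, the four vectors
$$p_i=\Pi_i\tau_i\bar a_{i-1},\quad q_i=\Pi_i\tau_{i+1}^T\bar b_{i+1},\quad u_i=\Pi_i\tau_ia_{i-1},\quad v_i=\Pi_i\tau_{i+1}^Tb_{i+1}.$$

The *letters* at a hidden level $i$ are $p_i$ and $q_i$. The letters at levels $0$ and $H$ are the constant vectors in $F_0$ and $F_H$. We write $h\,\partial_z$ for the field with velocity $h$ in the coordinate $z$.

*Step 1: $\mathfrak g$ contains the following fields.*

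- **(a)** All constant fields in the blocks $m_i$ and in the boundary blocks.
- **(b)** $z\,\partial_{z'}$, for hidden $i$, $z\in\{p_i,q_i\}$ and $z'\in\{p_i,q_i,u_i,v_i\}$.
- **(c)** For letters $z$ at level $i$ and $z'$ at level $i-1$: the field $zz'^T\partial_{w_i}$, the field $(w_iz')\partial_z$ if $i<H$, and the field $(w_i^Tz)\partial_{z'}$ if $i>1$.

Take inputs in $E_0$ and outputs in $E_H$, and expand the corresponding fields $\xi$ in the coordinates other than $m$. Up to second-order terms, the block $M+m$ moves as a width-two network, the rows of
$$Z_i=\big[\Pi_i\tau_i|_{E_{i-1}},\ \Pi_i\tau_{i+1}^T|_{E_{i+1}}\big]$$
move as test neurons, and the remaining blocks are fixed. This form of expansion is preserved by $(\zeta,\zeta')\mapsto\mathrm d\zeta[\zeta']$. So every field of $\tilde{\mathfrak l}$ arises in this way from a field of $\mathfrak l$.

Apply Lemma 4 to the matrices $Z_i^*$ with rows $(\bar a_{i-1}^T,0)$ and $(0,\bar b_{i+1}^T)$. It gives all constant fields in $m$. It also gives fields vanishing at $M$ for which, in the notation of (3), $N_iL_i=0$ and the matrices $Z_i^*L_i$ are arbitrary. The rows of $Z_i-[p_i,q_i]Z_i^*$ lie in the row space of $N_i$. So the linear part of such a field on $Z_i$ is $[p_i,q_i]Z_i^*L_i$. Its $m$-component can be removed using polynomial multiples of the constant fields. This proves (b).

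Next take $x'\perp a_0$ and $y'\perp b_H$, and consider the minor
$$\psi=(a_H^T\mathfrak Rb_0)(y'^T\mathfrak Rx')-(a_H^T\mathfrak Rx')(y'^T\mathfrak Rb_0).$$
Its gradient is a polynomial combination of fields $\xi$. Put
$$P_i=I-b_ia_i^T=\Pi_i+\frac{\bar a_i\bar b_i^T}{\langle\bar a_i,\bar b_i\rangle}.$$
For $h\perp a_{i-1}$,
$$(M_i+\tau_i)b_{i-1}\wedge(M_i+\tau_i)h=b_i\wedge P_i\tau_ih+O(|\tau|^2).$$
Also, the second exterior power of each $M_i+\tau_i$ is $O(|\tau|)$. Hence
$$\psi=\psi_0+O(|\tau|^{H+1}),\qquad \psi_0=y'^T\tau_HP_{H-1}\tau_{H-1}\cdots P_1\tau_1x',$$
and so $\nabla\psi_0\in\mathfrak g$.

Brackets with the constant fields in $m$, followed by subtraction of multiples, isolate the coefficient of any monomial in $m$. Therefore $\mathfrak g$ contains the gradient of every such coefficient of $\psi_0$. Put $\delta_k=\bar b_k^T\tau_k\bar a_{k-1}$, which is a coordinate of $m_k$.

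For $x'\in F_0$ and $y'=\bar b_H$, the coefficient of $\prod_{k\ge2}\delta_k$ is a nonzero multiple of $\bar b_1^T\tau_1x'$. This gives the constant field $\bar b_1x'^T$ in the first layer. The value $\xi_{x',a_H}(M)$ gives $a_1x'^T$. Since $a_1,\bar b_1$ span $E_1$, we obtain the first boundary block, and the other follows by symmetry. This proves (a).

For $1<i<H$, take $x'=\bar a_0$ and $y'=\bar b_H$. The coefficient of $\prod_{|k-i|\ge2}\delta_k$ is a nonzero multiple of $q_i^Tw_ip_{i-1}$, whose gradient is
$$q_ip_{i-1}^T\,\partial_{w_i}+(w_ip_{i-1})\,\partial_{q_i}+(w_i^Tq_i)\,\partial_{p_{i-1}}.$$
Under brackets with $q_i\partial_{q_i}$ and $p_{i-1}\partial_{p_{i-1}}$, the three terms have the distinct eigenvalue pairs $(1,1)$, $(-1,1)$ and $(1,-1)$. So each term lies in $\mathfrak g$. Further brackets with (b) replace each letter by the other one at its level. For $i=1$, take $x'\in F_0$, which plays the role of $p_0$. For $i=H$, take $y'\in F_H$, which plays the role of $q_H$. In these two cases the gradient has two terms, which separate in the same way. This proves (c).

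*Step 2: words.* A *word* is obtained from a letter by applying a possibly empty sequence of matrices $w_k$ or $w_k^T$, each time arriving at a hidden level. We say that it is *built on* that letter.

At $\tau=W^*$, the words at level $i$ span $F_i$. To see this, let $F_i'$ be their span. Since $W_i^*a_{i-1}=a_i$ and $(W_i^*)^Tb_i=b_{i-1}$, the family $E_i\oplus F_i'$ is closed under $W_i^*$ and $(W_i^*)^T$. It contains $V_0$ and $V_H$, so it contains $K(W^*)=V$. The spanning property persists for nearby $\tau$.

We claim that $h\,\partial_z\in\mathfrak g$ whenever $z$ is a hidden letter and $h$ is a word at the same level, not built on $z$. Words of length zero or one are covered by (b) and (c). Otherwise write $h=wh'$, where $w$ is some $w_k$ or $w_k^T$ and $h'$ is a word at a hidden level. Choose a letter $z'$ at that level on which $h'$ is not built. Then
$$[\,h'\partial_{z'},\ (wz')\partial_z\,]=h\,\partial_z,$$
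and the claim follows by induction.

Bracketing with (b), we also obtain $h\,\partial_{u_i}$ and $h\,\partial_{v_i}$ for every word $h$ at a hidden level $i$.

*Step 3: the $w$-directions.* The fields of Step 2 have no $w$-component, so a bracket with one of them differentiates the $w$-component of the other field. Start from $zz'^T\partial_{w_i}$. Differentiating along $h\,\partial_z$, for a suitable letter $z$, gives the $w$-component $hz'^T$ for any word $h$ at level $i$. Differentiating this along $h'\partial_{z'}$ gives $hh'^T+h''z'^T$, where $h''$ is a word or zero. At levels $0$ and $H$ the words are letters, so no differentiation is needed there.

Thus every $hh'^T$ occurs as a $w$-component, and $\mathfrak g(\tau)$ projects onto all $w$-directions for $\tau$ near $W^*$. By Hermann–Nagano, the orbit of $W^*$ contains a nearby point at which each $w_i$ has simple nonzero singular values. It suffices to prove full rank at a point of this orbit, so we move there.

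*Step 4: the letter directions.* Fix a hidden level $i$. Let $e$ be an eigenvector of $w_iw_i^T$ or $w_{i+1}^Tw_{i+1}$ with nonzero eigenvalue. We arrange that, for each $z\in\{p_i,q_i\}$, the vector $e$ is a combination of words not built on $z$. This is clear if the block involved is $w_1$ or $w_H$, whose letters at the outer level are constants.

Otherwise, some word is not orthogonal to $e$. Make a small generic invertible substitution $[p_i,q_i]\mapsto[p_i,q_i]C_i$ at every hidden level. By (b) this stays in the orbit, and it leaves $w$ unchanged. Afterwards, for each of the finitely many eigenlines and each $z$, some word not built on $z$ is not orthogonal to $e$. Apply to that word the spectral projection onto $e$, which is a polynomial in $w_iw_i^T$ or $w_{i+1}^Tw_{i+1}$. This gives the required combination, and so $e\,\partial_z\in\mathfrak g(\tau)$.

Every word of positive length at level $i$ lies in the span of these eigenvectors. They therefore span $F_i$ together with $p_i$ and $q_i$. With (b), we obtain all directions in the coordinates $p_i,q_i$. By (a) and Step 2, $\mathfrak g(\tau)$ now contains every direction outside $w$. By Step 3, it is the whole space. ∎

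### Proof of Theorem 3

A *route* $n$ is a choice of one neuron per level. Let $\pi_n$ be the product of the weights along it.

A weight has nonzero gradient only if its tail is connected to the input and its head to the output. By induction, only weights between neurons of $\mathcal C$ ever change. We may thus delete all other neurons, and the rank is at most $\nu$.

Let $\mathcal Z$ now be the Zariski closure of the points reachable using arbitrary real masks. Zero masks give the zero step. As in Lemma 1, $\mathcal Z$ is irreducible and invariant, and is reached within the stated time. As in Theorem 2, it remains to show that $\mathfrak R$ has rank $\nu$ somewhere on $\mathcal Z$.

Set all masks to zero except those of sample $k$. For that sample take $D_0=s\,e_{n_0}e_{n_0}^T$, and $D_i=e_{n_i}e_{n_i}^T$ for hidden $i$. The step is
$$s\,\eta\,X_{n_0k}\sum_{n_H}Y_{n_Hk}\nabla\pi_n+O(s^2).$$
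By the assumptions on $X$ and $Y$, every field $\nabla\pi_n$ therefore preserves the ideal of $\mathcal Z$.

Call a weight *dead* if it vanishes on $\mathcal Z$, and *live* otherwise. No route has exactly one dead weight. Indeed, applying $\nabla\pi_n$ to that coordinate would make a product of live weights vanish on the irreducible set $\mathcal Z$. Since $W^0$ is not frozen, some route has at most one dead weight, and so is entirely live.

Let $\mathcal P$ be the set of neurons on entirely live routes. Changing an endpoint of such a route shows that $\mathcal P$ contains all input and output neurons. Splicing two such routes shows that all weights between consecutive levels of $\mathcal P$ are live. A neuron joined to $\mathcal P$ by a live weight lies on a route with at most one dead weight, so it belongs to $\mathcal P$. Hence $\mathcal P=\mathcal C$, and $\mathcal Z$ contains a point $W$ with no zero entry.

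At this point, let a direction $\Delta$ be orthogonal to all $\nabla\pi_n$. The ratios $\Delta_e/W_e$ then sum to zero along every route. So they have the form $t_{\mathrm{head}(e)}-t_{\mathrm{tail}(e)}$, with $t=0$ on the input and output. In other words, $\Delta$ is an infinitesimal rescaling of hidden neurons (compare Stock & Gribonval, 2023).

The flows of the $\nabla\pi_n$ preserve $\mathcal Z$, and rescalings preserve $\mathfrak R$. By the inverse function theorem, these flows followed by rescalings cover a neighborhood of $W$. That neighborhood contains a network whose product has rank $\nu$, and hence so does $\mathcal Z$. ∎

### Proof of Corollary 2

Drop the superscript $0$. The spaces $\operatorname{im}W_i+\operatorname{im}W_{i+1}^T$ at the hidden levels, together with $V_0$ and $V_H$, are closed under the weights and their transposes. So they contain the core.

Conversely, fix $x\ne0$. By induction and independence, $a_i\in K_i$ almost surely has a nonzero component along each of the $r_i$ left singular vectors of $W_i$. In particular $\mathfrak R\ne0$, so the network is not frozen. Applying polynomials in $W_iW_i^T$ to $a_i$ gives $\operatorname{im}W_i\subseteq K_i$, and then $\operatorname{im}W_i^T\subseteq K_{i-1}$.

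At a hidden level, $K_i$ is therefore the sum of two independent uniformly random subspaces of dimensions $r_i$ and $r_{i+1}$. Almost surely it has dimension $\min(d_i,r_i+r_{i+1})$. ∎
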